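\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Law}{Law}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Accelerated Convergence of Underdamped Langevin Dynamics\\ for Log-Concave Targets: A Short Proof via the Heat Kernel}
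\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $(Q_t,P_t)$ follow underdamped Langevin dynamics with target $\pi\propto e^{-V}$, where $V\in C^1(\R^d)$. Borkowski and N\"usken proved that
\[
\KL(\Law(Q_t)\|\pi)\le e^{-\sqrt\sigma t}\KL(\Law(Q_0,P_0)\|\Pi_0)
\]
for $\sigma$-strongly convex $V$ and friction $2\sqrt\sigma$, and that
\[
\KL(\Law(Q_t)\|\pi)\le \frac{\tau^2}{t^2}\KL(\Law(Q_\tau,P_\tau)\|\Pi_\tau),\qquad t\ge\tau>0,
\]
for convex $V$ and friction $3/t$, with explicit reference measures $\Pi_0$ and $\Pi_\tau$. We give one short proof of both bounds. It applies to solutions with a positive classical density for which the relative entropy and the second moments of position, velocity and force are locally bounded in time. These conditions follow from the original hypotheses. The main step is a transport inequality for the free flight $Q+hP$, which we obtain by completing a square along the heat flow. No transport map is differentiated, in time or in space.
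\end{abstract}

\section{Introduction}

We study the underdamped Langevin equation
\begin{subequations}\label{eq:UL}
\begin{align}
\dd Q_t&=P_t\dd t,\\
\dd P_t&=-\nabla V(Q_t)\dd t-\gamma_tP_t\dd t+\sqrt{2\gamma_t}\dd W_t,
\end{align}
\end{subequations}
with potential $V:\R^d\to\R$, friction $\gamma_t>0$ and a standard Brownian motion $W$. Its equilibrium is
\[
\Pi=\pi\otimes\N(0,I_d),\qquad \pi(\dd q)=\tfrac1Z e^{-V(q)}\dd q,
\]
so the position $Q_t$ can be used as an approximate sample from $\pi$.

Our purpose is to give a simpler proof of the two main results of Borkowski and N\"usken \cite[Theorems 1.1 and 1.2]{BN}. We state them under Assumption~\ref{ass} below, which asks for a positive classical density and for local bounds on the relative entropy and on the second moments of $Q_t$, $P_t$ and $\nabla V(Q_t)$. The hypotheses of \cite{BN} imply this assumption (Remark~\ref{rem:ass}), so their theorems are recovered in full.

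\begin{theorem}[Strongly convex case]\label{thm:sc}
Let $V\in C^1(\R^d)$ be $\sigma$-strongly convex with $\sigma>0$, let $\gamma_t=2\sqrt\sigma$, and let Assumption~\ref{ass} hold with $\tau=0$. Write $r_0$ for the quadratic optimal transport map from $\Law(Q_0)$ to $\pi$. Then
\[
\KL(\Law(Q_t)\|\pi)\le e^{-\sqrt\sigma t}\KL(\Law(Q_0,P_0)\|\Pi_0),\qquad t\ge0,
\]
where $\Pi_0(\dd q,\dd p)=\pi(\dd q)\,\N\big(\sqrt\sigma(r_0(q)-q),I_d\big)(\dd p)$.
\end{theorem}

\begin{theorem}[Convex case]\label{thm:c}
Let $V\in C^1(\R^d)$ be convex, let $\gamma_t=3/t$, and let Assumption~\ref{ass} hold with some $\tau>0$. Write $r_\tau$ for the quadratic optimal transport map from $\Law(Q_\tau)$ to $\pi$. Then
\[
\KL(\Law(Q_t)\|\pi)\le \frac{\tau^2}{t^2}\KL(\Law(Q_\tau,P_\tau)\|\Pi_\tau),\qquad t\ge\tau,
\]
where $\Pi_\tau(\dd q,\dd p)=\pi(\dd q)\,\N\big(2\tau^{-1}(r_\tau(q)-q),I_d\big)(\dd p)$.
\end{theorem}

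\noindent\textbf{Outline.} Sections~\ref{sec:opt} and~\ref{sec:idea} explain the plan, and Section~\ref{sec:related} compares it with earlier proofs. Section~\ref{sec:prelim} lists the hypotheses and the textbook facts that we use. Section~\ref{sec:main} proves the two theorems together. The appendix verifies the usual entropy dissipation inequality.

\medskip
\noindent\textbf{Notation.} An absolutely continuous measure and its Lebesgue density share one symbol, and $\varphi_\varepsilon$ is the density of $\N(0,\varepsilon I_d)$. We put $\KL(\mu\|\nu)=\int\mu\ln(\mu/\nu)$, $\Ent(\rho)=\int\rho\ln\rho$, and $\Ent(X)=\Ent(\Law(X))$ for a random vector $X$. The quadratic Wasserstein distance is $\W_2$. Along \eqref{eq:UL} we write $\mu_t=\Law(Q_t,P_t)$ and $\rho_t=\Law(Q_t)$, and $r_t$ is the optimal map from $\rho_t$ to $\pi$.

\subsection{Connection to convex optimisation on $\R^d$}\label{sec:opt}

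We first recall the Lyapunov argument for the noiseless equation $\dot q=p$, $\dot p=-\nabla V(q)-\gamma p$; see \cite{SBC,WRJ}. Let $V-\frac\sigma2\|\cdot\|^2$ be convex, with $\sigma\ge0$, and let $q^*$ minimise $V$. Set
\[
U=V(q)-V(q^*),\qquad K=\tfrac12\|p\|^2,\qquad w=\tfrac12\|q-q^*\|^2,\qquad j=\langle p,q-q^*\rangle .
\]
Differentiation and convexity give
\begin{subequations}\label{eq:system}
\begin{align}
\tfrac{\dd}{\dd t}(U+K)&\le-2\gamma K,\label{eq:energy}\\
\tfrac{\dd}{\dd t}w=j,\qquad \tfrac{\dd}{\dd t}j&\le 2K-U-\gamma j-\sigma w.\label{eq:virial}
\end{align}
\end{subequations}
Now take a positive function $c_t$ and a weight $A_t$ such that
\begin{equation}\label{eq:schedule}
2\dot c+c^2=\sigma,\qquad \gamma=2c+\frac{\dot c}{c},\qquad A_t=\exp\int_\tau^tc_s\dd s .
\end{equation}
For $\mathcal L=A\,(U+K+cj+c^2w)$, the relations \eqref{eq:system} bound $\dot{\mathcal L}/A$ from above by
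\begin{equation}\label{eq:algebra}
\begin{aligned}
&c\,(U+K+cj+c^2w)-2\gamma K+\dot c\,j+c\,(2K-U-\gamma j-\sigma w)+2c\dot c\,w+c^2j\\
&\qquad=(3c-2\gamma)K+(2c^2+\dot c-c\gamma)\,j+c\,(c^2+2\dot c-\sigma)\,w
=-\frac\sigma cK\le0 .
\end{aligned}
\end{equation}
Since $\mathcal L\ge AU$, it follows that $U_t\le\mathcal L_\tau/A_t$. The choice $c=\sqrt\sigma$ gives Polyak's friction $2\sqrt\sigma$. The choice $\sigma=0$, $c=2/t$ gives Nesterov's friction $3/t$.

\subsection{Heuristics: a free flight produces a diffuse coupling}\label{sec:idea}

For \eqref{eq:UL}, the role of $U$ is played by $\KL(\rho_t\|\pi)$, that of $K$ by the conditional relative entropy of the velocity, and that of $w$ by $\frac12\W_2^2(\rho_t,\pi)$; see Definition~\ref{def}. Then \eqref{eq:energy} is ordinary entropy dissipation, and the difficulty lies in \eqref{eq:virial}.

It is already present for a free flight from $Q$ to $Q+hP$. If $Q+hP$ stays coupled to the old target point $r(Q)$, the cost is
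\[
\tfrac12\E\|Q+hP-r(Q)\|^2=w+hj+\tfrac{h^2}2\E\|P\|^2 .
\]
This bound is too large, since at equilibrium $\E\|P\|^2=d$ while $2K=0$. It also misses the entropic part of $U$. Both defects have one cause. An optimal coupling is concentrated on a graph, whereas $Q+hP$ is spread over a distance of order $h$ once $r(Q)$ is given.

A known inequality from entropic optimal transport measures the excess cost of such a diffuse coupling. For a pair $(X,R)$ with finite second moments and entropy, and for $\varepsilon>0$, it reads
\begin{equation}\label{eq:eot}
\tfrac12\W_2^2(\Law(X),\Law(R))\le\tfrac12\E\|X-R\|^2+\varepsilon\Big(\Ent(X,R)-\tfrac12\Ent(X)-\tfrac12\Ent(R)-\ln\varphi_\varepsilon(0)\Big).
\end{equation}
Our observation is that the choice $X=Q+hP$, $R=r(Q)$, $\varepsilon=h^2$ repairs both defects. It replaces $\frac12\E\|P\|^2$ by $K$, and it supplies the entropic part of $U$ with the right coefficient. We do not rely on \eqref{eq:eot}: the case we need is proved directly in Section~\ref{sec:flight}.

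\paragraph{Proof roadmap.} Proposition~\ref{prop:flight} is the resulting free-flight inequality. Proposition~\ref{prop:virial} adds force, friction and noise, and gives \eqref{eq:virial} for difference quotients. Theorem~\ref{thm:general} then follows from \eqref{eq:algebra}.

\subsection{Related work}\label{sec:related}

\paragraph{Accelerated entropy decay.} Convergence of \eqref{eq:UL} at a rate of order $\sqrt\sigma$ was proved in $L^2$ by Cao, Lu and Wang \cite{CLW}. Lu \cite{Lu} proved it in relative entropy and introduced the corrector that we call $j$. The two theorems above are due to \cite{BN}, as are the moving reference measure \eqref{eq:ref} and the expansion \eqref{eq:expand}. Our Lyapunov function is the one underlying their Fenchel game.

\paragraph{Second variation of the Wasserstein distance.} The measure-valued form of \eqref{eq:virial} is known. For smooth $V$ and constant friction it is the kinetic evolution variational inequality of Li and Lu \cite[Theorem 1.2]{LL}, who also point out its Euclidean analogue. Together with \cite{BN}, theirs is the closest earlier work. It covers semiconvex potentials and general initial laws with finite entropy and second moments, which we do not treat. A version for Hamiltonian flow is due to Mitra, Srinivasan, Wang and Wibisono \cite{MSWW}. Bou-Rabee \cite{BR1,BR2} separates free flights from force kicks in his analysis of splitting schemes, and bounds the second variation along a free flight in \cite[Lemma 6.6]{BR2}.

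What we contribute is a shorter proof of this step. The arguments in \cite{Lu,BN,LL} transport $\rho_t$ with the conditional mean velocity and integrate by parts against the optimal map. This produces the product of the conditional velocity covariance with the Jacobian $\nabla r_t$. That product is then estimated by the Monge--Amp\`ere equation for the Alexandrov Hessian and a covariance inequality (Cram\'er--Rao in \cite{BN}). The calculation is justified by an approximation scheme in \cite{Lu,LL}, and by hypotheses on a characteristic flow together with stability of optimal maps in \cite{BN}. Here all of these steps are replaced by Lemma~\ref{lem:heat} and Jensen's inequality.

\paragraph{Entropic transport and heat kernel bounds.} Inequality \eqref{eq:eot} is usually derived from the fluid-dynamical form of the Schr\"odinger problem \cite{CGP,GLR}; see also \cite{Chizat}. The computation in Lemma~\ref{lem:heat} is the classical Davies--Gaffney argument, or integral maximum principle \cite{Davies,Grigoryan}. The use of the Hopf--Lax semigroup to prove transport inequalities by duality follows Bobkov, Gentil and Ledoux \cite{BGL}. We are not aware of an earlier derivation of \eqref{eq:virial} from these tools.

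\section{Assumptions and preliminaries}\label{sec:prelim}

The following hypotheses are in force from now on.

\begin{assumption}[Regularity]\label{ass}
Let $\tau\ge0$, $\sigma\ge0$ and $\gamma\in C^1([\tau,\infty),\R_{>0})$. Let $V\in C^1(\R^d)$, with $V-\frac\sigma2\|\cdot\|^2$ convex and $Z=\int e^{-V}<\infty$. The process $(Q_t,P_t)_{t\ge\tau}$ is a non-explosive solution of \eqref{eq:UL} such that
\begin{enumerate}
\item[i)] its density $\mu_t$ is strictly positive and is a classical solution, on $[\tau,\infty)\times\R^{2d}$, of
\begin{equation}\label{eq:FP}
\partial_t\mu_t=-\nabla_q\cdot(p\mu_t)+\nabla_p\cdot\big((\nabla V+\gamma_tp)\mu_t\big)+\gamma_t\Delta_p\mu_t;
\end{equation}
\item[ii)] $\E\big[\|Q_t\|^2+\|P_t\|^2+\|\nabla V(Q_t)\|^2\big]$ and $\KL(\mu_t\|\Pi)$ are bounded on each interval $[\tau,T]$.
\end{enumerate}
\end{assumption}

A convex $V$ with $Z<\infty$ grows at least linearly. Hence its sublevel sets are compact, and $\pi$ has finite moments and finite entropy. Moreover,
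\begin{equation}\label{eq:Vbound}
\min V\le V(q)\le V(0)+\langle\nabla V(q),q\rangle ,
\end{equation}
so the moment bounds make $\E V(Q_t)$ locally bounded.

\begin{remark}[Comparison of hypotheses]\label{rem:ass}
Part (i) of \cite[Assumption 1]{BN} contains our condition i), our moment bounds, and a local bound on $\|\nabla\mu_t\|_{L^1}$. By the Sobolev inequality, $\mu_t$ is then locally bounded in $L^a(\R^{2d})$ for $a=2d/(2d-1)$. Since $x\ln x\le x^a/(a-1)$, the quantity
\[
\KL(\mu_t\|\Pi)=\Ent(\mu_t)+\E V(Q_t)+\tfrac12\E\|P_t\|^2+\text{const}
\]
is locally bounded too. Thus Assumption~\ref{ass} holds. Part (ii) of their assumption, on the characteristic flow and its acceleration, is not needed.
\end{remark}

\paragraph{Standard facts.} Besides It\^o's formula and basic properties of the heat semigroup on $L^2$, the proof uses the following.
\begin{enumerate}
\item[(S1)] \emph{Relative entropy} \cite{DE}. If $\mu$ is a probability density, $m\ge0$ and $\int m\le1$, then $\int\mu\ln(\mu/m)\ge0$ by Jensen's inequality. The divergence $\KL$ satisfies the chain rule and is weakly lower semicontinuous. From $\Ent(X)=\KL(\Law(X)\|\varphi_1)-\frac12\E\|X\|^2+\text{const}$ we see that $\Ent$ is bounded below on $L^2$-bounded sets of random vectors and is lower semicontinuous under $L^2$ convergence.
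\item[(S2)] \emph{Gaussian log-Sobolev inequality} \cite{Gross}. If $g\in C^1(\R^d)$ is positive and $\int g\varphi_1=1$, then $2\int(g\ln g)\varphi_1\le\int(\|\nabla g\|^2/g)\varphi_1$.
\item[(S3)] \emph{Hopf--Lax formula} \cite[Section 3.3]{Evans}. For bounded Lipschitz $f$, let $f_0=f$ and
\[
f_\theta(z)=\inf_x\Big\{f(x)+\frac{\|x-z\|^2}{2\theta}\Big\},\qquad\theta>0 .
\]
Then $(\theta,z)\mapsto f_\theta(z)$ is bounded and Lipschitz on $[0,1]\times\R^d$, and $\partial_\theta f_\theta=-\frac12\|\nabla f_\theta\|^2$ almost everywhere.
\item[(S4)] \emph{Optimal transport} \cite[Theorems 1.3 and 2.12]{Villani}, \cite{BGL}. If $\nu$ is a probability density with finite second moment, there is an optimal map from $\nu$ to $\pi$, and
\[
\tfrac12\W_2^2(\nu,\pi)=\sup\Big\{\int f_1\dd\pi-\int f\dd\nu:\ f\text{ bounded and Lipschitz}\Big\}.
\]
\end{enumerate}

\paragraph{Energies and distances.} We now define the counterparts of the quantities in Section~\ref{sec:opt}.

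\begin{definition}\label{def}
For $t\ge\tau$, set
\begin{align*}
U_t&=\KL(\rho_t\|\pi), & w_t&=\tfrac12\W_2^2(\rho_t,\pi)=\tfrac12\E\|Q_t-r_t(Q_t)\|^2,\\
K_t&=\KL(\mu_t\|\rho_t\otimes\varphi_1), & j_t&=\E\langle P_t,Q_t-r_t(Q_t)\rangle .
\end{align*}
\end{definition}

The chain rule gives $U_t+K_t=\KL(\mu_t\|\Pi)$, so all four quantities are locally bounded. So is $\Ent(Q_t)$, because
\begin{equation}\label{eq:U}
U_t=\Ent(Q_t)-\Ent(\pi)+\E V(Q_t)-\int V\dd\pi .
\end{equation}
The analogue of \eqref{eq:energy} is standard. We check it under Assumption~\ref{ass} in the appendix.

\begin{lemma}[Entropy dissipation]\label{lem:diss}
The function $U+K$ is locally absolutely continuous on $[\tau,\infty)$, and $\frac{\dd}{\dd t}(U_t+K_t)\le-2\gamma_tK_t$ for almost every $t$.
\end{lemma}

\section{From free flights to log-concave sampling}\label{sec:main}

\subsection{The free flight}\label{sec:flight}

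\begin{proposition}[Free-flight inequality]\label{prop:flight}
For every $s\ge\tau$ and $h>0$,
\begin{equation}\label{eq:flight}
\tfrac12\W_2^2\big(\Law(Q_s+hP_s),\pi\big)\le w_s+hj_s+h^2K_s+\frac{h^2}2\big(\Ent(\pi)-\Ent(Q_s+hP_s)\big).
\end{equation}
\end{proposition}

The proof rests on one lemma.

\begin{lemma}[Heat kernel bound]\label{lem:heat}
Let $\nu$ be a probability density on $\R^d$, let $f$ be bounded and Lipschitz, and let $\varepsilon>0$. Then
\[
k(x,z):=e^{(f_1(z)-f(x))/\varepsilon}\,\varphi_\varepsilon(z-x)\sqrt{\nu(x)\pi(z)}
\qquad\text{satisfies}\qquad\iint k(x,z)\dd x\dd z\le1 .
\]
\end{lemma}

\begin{proof}
Let $u_0=e^{-f/\varepsilon}\sqrt\nu\in L^2(\R^d)$ and $u_\theta=\varphi_{\varepsilon\theta}*u_0$, so that $\partial_\theta u_\theta=\frac\varepsilon2\Delta u_\theta$. The curve $u_\theta$ is continuous in $L^2$ for $\theta\ge0$ and smooth in $H^2$ for $\theta>0$. By (S3), the function
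\[
N(\theta)=\int e^{2f_\theta/\varepsilon}u_\theta^2
\]
is therefore continuous on $[0,1]$ and locally Lipschitz on $(0,1]$. For almost every $\theta$, (S3) and an integration by parts give
\[
N'(\theta)=\int e^{2f_\theta/\varepsilon}\Big(-\frac1\varepsilon\|\nabla f_\theta\|^2u_\theta^2+\varepsilon u_\theta\Delta u_\theta\Big)
=-\frac1\varepsilon\int e^{2f_\theta/\varepsilon}\,\|u_\theta\nabla f_\theta+\varepsilon\nabla u_\theta\|^2\le0 .
\]
Hence $N(1)\le N(0)=1$. By the Cauchy--Schwarz inequality, $\iint k=\int\sqrt\pi\,e^{f_1/\varepsilon}u_1\le N(1)^{1/2}\le1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:flight}]
We drop the index $s$. Fix a bounded Lipschitz $f$, and take $k$ from Lemma~\ref{lem:heat} with $\nu=\Law(Q+hP)$ and $\varepsilon=h^2$. Define
\[
m(q,p)=\rho(q)\,\frac{h^d\,k(q+hp,r(q))}{\pi(r(q))}.
\]
Integrating first in $p$ and then using $r(Q)\sim\pi$, we find $\iint m=\iint k\le1$. Since $h^d\varphi_{h^2}(r(q)-q-hp)=\varphi_1\big(p+\frac{q-r(q)}h\big)$, we have
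\[
\ln\frac{\mu}{m}=\ln\frac{\mu(q,p)}{\rho(q)\varphi_1(p)}+\frac{\langle p,q-r(q)\rangle}h+\frac{\|q-r(q)\|^2}{2h^2}
+\frac12\ln\frac{\pi(r(q))}{\nu(q+hp)}-\frac{f_1(r(q))-f(q+hp)}{h^2}.
\]
Integrate against $\mu$ and apply (S1):
\[
0\le K+\frac jh+\frac w{h^2}+\frac12\big(\Ent(\pi)-\Ent(\nu)\big)-\frac1{h^2}\Big(\int f_1\dd\pi-\int f\dd\nu\Big).
\]
Here $\Ent(\nu)>-\infty$ and all other terms are finite, so the termwise integration is legitimate and also shows that $\Ent(\nu)$ is finite. Taking the supremum over $f$ and using (S4) gives \eqref{eq:flight}.
\end{proof}

\subsection{Force, friction and noise}\label{sec:force}

The next statement is \eqref{eq:virial}, written with forward differences.

\begin{proposition}[Second-order bound]\label{prop:virial}
The function $w$ is locally Lipschitz on $[\tau,\infty)$, and $\dot w_s=j_s$ for almost every $s$. For each $T>\tau$, the quotients
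\[
D_h(s):=\frac2{h^2}\big(w_{s+h}-w_s-hj_s\big),\qquad s\in[\tau,T],\quad h\in(0,1],
\]
are uniformly bounded from above, and
\begin{equation}\label{eq:limsup}
\limsup_{h\downarrow0}D_h(s)\le2K_s-U_s-\gamma_sj_s-\sigma w_s .
\end{equation}
\end{proposition}

\begin{proof}
\emph{First order.} By \eqref{eq:UL} and the moment bounds, $t\mapsto Q_t$ is continuously differentiable in $L^2$, with derivative $P_t$. Hence $w$ is locally Lipschitz. So is $\E V(Q_t)$, because $\frac{\dd}{\dd t}V(Q_t)=\langle\nabla V(Q_t),P_t\rangle$. The function $t\mapsto\frac12\E\|Q_t-r_s(Q_s)\|^2$ lies above $w$, touches it at $t=s$, and has derivative $j_s$ there. Thus $\dot w_s=j_s$ at every $s>\tau$ where $w$ is differentiable.

\emph{Second order.} Put $t=s+h$. All $O$-terms below are uniform in $s\in[\tau,T]$ and $h\in(0,1]$. Let $\kappa$ solve $\dot\kappa_u=\gamma_u\kappa_u-1$ on $[s,t]$ with $\kappa_t=0$, that is, $\kappa_u=\int_u^t\exp(-\int_u^v\gamma)\dd v$. Then
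\begin{equation}\label{eq:kappa}
0\le\kappa_u\le h,\qquad\kappa_s=h-\frac{\gamma_s}2h^2+O(h^3),\qquad\int_s^t\kappa_u\dd u=\frac{h^2}2+O(h^3).
\end{equation}
It\^o's formula for $Q_u+\kappa_uP_u$ expresses $Q_t$ as a perturbed free flight:
\[
Q_t=\widehat Q-\int_s^t\kappa_u\nabla V(Q_u)\dd u+\int_s^t\kappa_u\sqrt{2\gamma_u}\dd W_u,\qquad\widehat Q:=Q_s+\kappa_sP_s .
\]
In particular, $\E\|Q_t-\widehat Q\|^2=O(h^3)$. Let $\widehat R\sim\pi$ be the image of $\widehat Q$ under the optimal map from $\Law(\widehat Q)$ to $\pi$. Both $\widehat Q$ and $\widehat R$ are functions of $(Q_s,P_s)$, so they are uncorrelated with the stochastic integral. Expanding the square gives
\begin{equation}\label{eq:square}
w_t\le\tfrac12\E\|Q_t-\widehat R\|^2=\tfrac12\W_2^2(\Law(\widehat Q),\pi)+\int_s^t\kappa_u\,\E\langle\nabla V(Q_u),\widehat R-\widehat Q\rangle\dd u+O(h^3).
\end{equation}
Replacing $\widehat Q$ by $Q_u$ changes the last expectation by $O(h)$. By convexity and the Lipschitz bounds from the first step,
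\[
\E\langle\nabla V(Q_u),\widehat R-Q_u\rangle\le\int V\dd\pi-\E V(Q_u)-\sigma w_u=\int V\dd\pi-\E V(Q_s)-\sigma w_s+O(h).
\]
We insert this into \eqref{eq:square} and apply Proposition~\ref{prop:flight} with step $\kappa_s>0$. With \eqref{eq:U} and \eqref{eq:kappa}, the result is
\[
D_h(s)\le2K_s-U_s-\gamma_sj_s-\sigma w_s+\frac{\kappa_s^2}{h^2}\big(\Ent(Q_s)-\Ent(\widehat Q)\big)+O(h).
\]
Finally, $\widehat Q$ is bounded in $L^2$ and tends to $Q_s$ in $L^2$ as $h\downarrow0$. By (S1), the entropy difference is uniformly bounded from above and its upper limit is at most $0$.
\end{proof}

\subsection{Overall convergence result}\label{sec:overall}

\begin{theorem}\label{thm:general}
Let Assumption~\ref{ass} hold, and let $c\in C^1([\tau,\infty),\R_{>0})$, $\gamma$ and $A$ satisfy \eqref{eq:schedule}. Define
\begin{equation}\label{eq:ref}
\Pi_t(\dd q,\dd p)=\pi(\dd q)\,\N\big(c_t(r_t(q)-q),I_d\big)(\dd p).
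\end{equation}
Then $\KL(\rho_t\|\pi)\le A_t^{-1}\KL(\mu_\tau\|\Pi_\tau)$ for all $t\ge\tau$.
\end{theorem}

\begin{proof}
Expanding the Gaussian exponent in \eqref{eq:ref} shows that
\begin{equation}\label{eq:expand}
\mathcal L_t:=A_t\KL(\mu_t\|\Pi_t)=A_t\big(U_t+K_t+c_tj_t+c_t^2w_t\big).
\end{equation}
The first marginal of $\Pi_t$ is $\pi$, so the chain rule gives $\mathcal L_t\ge A_tU_t$.

Fix $T>\tau$. To avoid differentiating $j$, we replace it on $[\tau,T]$ by the Lipschitz function
\[
j^h_s=\frac2{h^2}\int_0^h(w_{s+u}-w_s)\dd u,\qquad\text{for which}\qquad\frac{\dd}{\dd s}j^h_s=D_h(s)\quad\text{a.e.}
\]
By Proposition~\ref{prop:virial}, the $j^h$ are uniformly bounded and converge to $j$ almost everywhere as $h\downarrow0$. The upper bound on $D_u(\tau)$ also gives $\limsup_{h\downarrow0}j^h_\tau\le j_\tau$.

Let $\mathcal L^h$ be the right-hand side of \eqref{eq:expand} with $j^h$ in place of $j$. By Lemma~\ref{lem:diss}, it is absolutely continuous, and almost everywhere
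\[
\dot{\mathcal L}^h/A\le c\,(U+K+cj^h+c^2w)-2\gamma K+\dot c\,j^h+c\,D_h+2c\dot c\,w+c^2j .
\]
The right-hand side is uniformly bounded from above. By \eqref{eq:limsup} and the identity \eqref{eq:algebra}, its upper limit is at most $0$ almost everywhere. Fatou's lemma now yields $\limsup_{h\downarrow0}(\mathcal L^h_t-\mathcal L^h_\tau)\le0$, and therefore
\[
A_tU_t\le\mathcal L_t\le\mathcal L_\tau=\KL(\mu_\tau\|\Pi_\tau)\qquad\text{for almost every }t\in[\tau,T].
\]
Since $t\mapsto U_t$ is lower semicontinuous by (S1) and $T$ is arbitrary, $A_tU_t\le\mathcal L_\tau$ holds for every $t\ge\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sc}]
Apply Theorem~\ref{thm:general} with $\tau=0$ and $c_t=\sqrt\sigma$. Then \eqref{eq:schedule} holds with $\gamma_t=2\sqrt\sigma$ and $A_t=e^{\sqrt\sigma t}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:c}]
Apply Theorem~\ref{thm:general} with $\sigma=0$ and $c_t=2/t$. Then \eqref{eq:schedule} holds with $\gamma_t=3/t$ and $A_t=t^2/\tau^2$.
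\end{proof}

We also recover \cite[Corollaries 1.4 and 1.5]{BN}.

\begin{corollary}
Suppose that the initial velocity is standard Gaussian and independent of the initial position. Under the hypotheses of Theorems~\ref{thm:sc} and~\ref{thm:c}, respectively,
\[
\KL(\rho_t\|\pi)\le e^{-\sqrt\sigma t}\Big(\KL(\rho_0\|\pi)+\frac\sigma2\W_2^2(\rho_0,\pi)\Big),\qquad
\KL(\rho_t\|\pi)\le\frac{\tau^2\KL(\rho_\tau\|\pi)+2\W_2^2(\rho_\tau,\pi)}{t^2}.
\]
\end{corollary}

\begin{proof}
In this case $K_\tau=j_\tau=0$ in \eqref{eq:expand}.
\end{proof}

\begin{remark}[Other schedules]
For $\sigma>0$ and $\tau>0$, the function $c_t=\sqrt\sigma\coth(\sqrt\sigma t/2)$ is also admissible in \eqref{eq:schedule}. It gives the friction of the unified Nesterov equation of Kim and Yang \cite{KY}, with $A_t$ proportional to $\sinh^2(\sqrt\sigma t/2)$.
\end{remark}

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:diss}}

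Let $g_t=\mu_t/\Pi$, and set $\mathcal T=p\cdot\nabla_q-\nabla V\cdot\nabla_p$ and $\mathcal S=\Delta_p-p\cdot\nabla_p$. Against compactly supported test functions, $\mathcal T$ is antisymmetric and $\mathcal S$ is symmetric in $L^2(\Pi)$. Equation \eqref{eq:FP} reads $\partial_tg=(\gamma\mathcal S-\mathcal T)g$, so
\begin{equation}\label{eq:glng}
\partial_t(g\ln g)=(\gamma\mathcal S-\mathcal T)(g\ln g)-\gamma\frac{\|\nabla_pg\|^2}g .
\end{equation}
Choose a smooth non-increasing $\chi$ with $\chi=1$ on $[0,1]$ and $\chi=0$ on $[2,\infty)$. Put $\mathcal H=V(q)-\min V+\frac12\|p\|^2$ and $\chi_n=\chi(\mathcal H/n)$. Then $\chi_n$ has compact support, $\chi_n\uparrow1$ and $\mathcal T\chi_n=0$. Moreover,
\[
\mathcal S\chi_n=\chi'(\mathcal H/n)\frac{d-\|p\|^2}n+\chi''(\mathcal H/n)\frac{\|p\|^2}{n^2}
\]
tends to $0$ pointwise, and it is uniformly bounded because $\|p\|^2\le4n$ on its support. Testing \eqref{eq:glng} against $\chi_n$ gives, for $\tau\le s\le t$,
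\[
\Big[\int\chi_n\,g_u\ln g_u\dd\Pi\Big]_{u=s}^{u=t}=\int_s^t\gamma_u\int\Big((\mathcal S\chi_n)\,g_u\ln g_u-\chi_n\frac{\|\nabla_pg_u\|^2}{g_u}\Big)\dd\Pi\dd u .
\]
The integral $\int|g_u\ln g_u|\dd\Pi\le\KL(\mu_u\|\Pi)+2/e$ is locally bounded in $u$. Letting $n\to\infty$, by dominated and monotone convergence, we obtain
\[
\KL(\mu_t\|\Pi)-\KL(\mu_s\|\Pi)=-\int_s^t\gamma_u\int\frac{\|\nabla_pg_u\|^2}{g_u}\dd\Pi\dd u .
\]
This proves absolute continuity. By (S2), applied to the conditional law of $P_u$ given $Q_u$, the inner integral is at least $2K_u$. \qed

\end{document}
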